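\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathbb{E}_{\circ}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\AVG}{\operatorname{AVG}}

\title{Sample-efficient Distributed Stochastic Convex Optimization
in a Number of Rounds Nearly Linear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We study $n$ agents that minimize the average of convex expectation-valued costs on
$\R^d$, using unbiased sampled gradients of variance at most $\nu^2$. They communicate
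over an i.i.d.\ random network with doubly stochastic weights and mean-square contraction
factor $\rho_1<1$, and they know bounds on the problem parameters. Accelerated mini-batch
methods are sample-efficient, but their number of rounds grows polynomially with the
condition number. Cutting-plane methods need only about $d$ iterations, but their known
guarantee under this noise model uses $d$ times too many samples. We give a variable
sample-size algorithm that avoids both costs. Up to logarithmic factors, it uses
$d/(1-\rho_1)$ communication rounds, with $d+1$ numbers per message. If the local costs
are $L$-smooth and their average is $\eta$-strongly convex, it comes within distance
$\epsilon$ of the minimizer with high probability, using
$\tO(\nu^2/(\eta\epsilon)^2+L/\eta+nd)$ samples in the whole network. If the costs are
nonsmooth, the sampled subgradients have second moment at most $G^2$, and a minimizer lies
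within distance $D$ of the initial point, it reaches suboptimality $\epsilon$ with
probability $3/4$ using $\tO(G^2D^2/\epsilon^2+nd)$ samples. In both bounds the first term
is the statistical lower bound.
\end{abstract}

\section{Introduction}

Estimation in sensor networks and learning from dispersed data both lead to a group of
agents minimizing an average of private costs whose gradients can only be sampled. Two
resources are spent on such a problem, namely sampled gradients and communication rounds.
Distributed stochastic gradient descent (SGD) \cite{ram} and stochastic gradient tracking
\cite{pu} communicate after every sample, which is wasteful when communication is the
more expensive resource.

Variable sample-size schemes separate the two costs. Lei, Yi, Chen, and Hong \cite{lei}
combined gradient tracking over random networks with geometrically growing batches. For
strongly convex problems they reached distance $\epsilon$ from the minimizer with
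$\bO(\ln(1/\epsilon))$ iterations and $\bO(1/\epsilon^2)$ samples. As far as $\epsilon$ is
concerned, their method communicates like a deterministic method and samples like
centralized SGD. Its iteration bound, however, grows at least linearly with the condition
number $\kappa$. Acceleration \cite{lan} reduces this to $\sqrt\kappa$, and recent
decentralized methods attain that order together with near-optimal sampling
\cite{kluger,sun}.

With exact gradients, ill-conditioning costs almost nothing in moderate dimension.
Cutting-plane methods \cite{ny,vaidya} need $\tO(d)$ iterations, depend on $\kappa$ only
logarithmically, and also handle nonsmooth costs. With sampled gradients they are much
less efficient. Each cut is irreversible, so in the known analyses each cut receives as
many samples as SGD needs in total. The resulting sample bound is $d$ times the
statistical limit \cite{sz,marsden}. Marsden, O'Carroll, Sidford, and Zhang
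\cite{marsden} removed this factor when the noise is spread evenly over all directions,
but not under a mere variance bound.

A similar gap appears in parallel nonsmooth optimization. Let $R=GD/\epsilon$ be the
inverse relative accuracy. With near-optimal sampling, randomized smoothing needs
$\bO(d^{1/4}R)$ rounds \cite{dbw}, and ball acceleration needs $\tO(d^{1/3}R^{2/3})$
rounds \cite{resque,jst}. Both exceed $d$ at high accuracy. Duchi, Ruan, and Yun
\cite{dry} nearly attained the sequential rate with $\bO(d\ln\ln N)$ batches of $N$
queries, but their guarantees are for fixed dimension and can degrade exponentially with
$d$. This leaves the following question. {\it Under bounded variance alone, can one
algorithm communicate as little as a noiseless cutting-plane method and sample as little
as centralized SGD?}

This paper gives a positive answer, up to logarithmic factors and an additive $\tO(d)$
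samples per agent. The results hold for convex local costs, known problem parameters, and
i.i.d.\ doubly stochastic weights with contraction factor $\rho_1<1$.
\begin{itemize}
\item We design an accelerated method with a fixed momentum parameter and geometrically
growing batches. The samples of a batch are taken at randomly perturbed points, and the
shape of the perturbation is learned through vector messages.
\item For $L$-smooth costs with a minimizer within distance $D$, it reaches suboptimality
$\epsilon$ with probability $3/4$ in $\tO(d/(1-\rho_1))$ rounds. The network draws
$\tO(\nu^2D^2/\epsilon^2+LD^2/\epsilon+nd)$ samples (Theorem~\ref{thm1}). For nonsmooth
costs with second moment bound $G^2$, the same rounds and $\tO(G^2D^2/\epsilon^2+nd)$
samples suffice (Corollary~\ref{cor1}).
\item For $L$-smooth costs with an $\eta$-strongly convex average, restarts give distance
$\epsilon$ with high probability, or in expectation. They use $\tO(d/(1-\rho_1))$ rounds
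and $\tO(\nu^2/(\eta\epsilon)^2+\kappa+nd)$ samples (Theorem~\ref{thm2}).
\end{itemize}

Table~\ref{tab} compares the bounds. The gain in rounds occurs when $\kappa\gg d^2$ or
$R\gg d$. To our knowledge the results are new even for one agent, where a round means
one batch of parallel queries. We do not prove that $d$ rounds are necessary for
arbitrary protocols. Also, because of the term $LD^2/\epsilon$, we do not settle the
question in \cite{marsden} of whether $\tO(\nu^2D^2/\epsilon^2+d)$ queries always suffice.

\begin{table}[ht]
\centering
\caption{Iterations and total samples, omitting logarithmic factors and the cost of one
sample per agent per iteration}\label{tab}
\begin{tabular}{llcc}
\toprule
Costs & Method & Iterations & Samples\\
\midrule
Smooth, strongly convex & Accelerated mini-batch \cite{lan,kluger,sun}
 & $\sqrt\kappa$ & $\nu^2/(\eta\epsilon)^2$\\
 & Cutting plane \cite{sz,marsden}, restarted & $d$ & $d\,\nu^2/(\eta\epsilon)^2$\\
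 & Theorem~\ref{thm2} & $d$ & $\nu^2/(\eta\epsilon)^2+\kappa$\\
\midrule
Nonsmooth, $R=GD/\epsilon$ & Randomized smoothing \cite{dbw} & $d^{1/4}R$ & $R^2$\\
 & Ball acceleration \cite{resque,jst} & $d^{1/3}R^{2/3}$ & $R^2$\\
 & Cutting plane \cite{sz,marsden} & $d$ & $dR^2$\\
 & Corollary~\ref{cor1} & $d$ & $R^2$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. Accelerating a randomly smoothed cost follows
\cite{lan,dbw}. The stability of the Hessian of a Gaussian convolution was used in
\cite{jst}. A quadratic minorant obtained from Gaussian smoothing, with the smoothing bias
charged to a log-determinant, is the basis of the bandit method of Lattimore and Gy\"orgy
\cite{lg}, which builds on \cite{ble,hak}. The new ingredients are the coupling of that
mechanism with acceleration, and a multiscale metric update. This update extracts valid
curvature from Hessian estimates that need not be accurate in operator norm, and it needs
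only second moments and vector messages.

Section II states the problem and the algorithm. Sections III and IV treat convex and
strongly convex costs, and Section V concludes. The longer proofs are in the Appendix.

{\em Notations}. We write $\|\cdot\|$ for the Euclidean or operator norm and
$\|\cdot\|_F$ for the Frobenius norm. For $P\succeq0$, let $\|y\|_P^2=y^\top Py$, and let
$P^{1/2}$ be the symmetric square root. Eigenvalues $\lambda_j(\cdot)$ and singular values
$\sigma_j(\cdot)$ are listed in decreasing order. The symbol $\bO$ hides absolute constants
in our results, and $\tO$ also hides powers of logarithms of the problem parameters.

\section{Problem Statement and Distributed Algorithm}

\subsection{Problem formulation}

Agent $i\in\{1,\dots,n\}$ owns a cost $f_i(x)=\E[h_i(x,\xi_i)]$, and the network must solve
\begin{equation}\label{problem}
\min_{x\in\R^d}F(x)\triangleq\frac1n\sum_{i=1}^nf_i(x).
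\end{equation}
In communication round $s$, each agent $j$ sends a vector $u_j$, and agent $i$ obtains
$\sum_ja_{ij}(s)u_j$. The matrix $A(s)=[a_{ij}(s)]$ is supported on the directed graph of
that round.

\begin{assumption}\label{a-graph}
The matrices $A(s)$ are doubly stochastic, i.i.d., and independent of all other
randomness. Moreover,
$\|\E[A(s)^\top A(s)]-\mathbf 1_n\mathbf 1_n^\top/n\|\le\rho_1^2$ for some
$\rho_1\in[0,1)$.
\end{assumption}

\begin{remark}
This is the contraction property on which the analysis of \cite{lei} rests. It holds, for
example, if the diagonal weights are positive and the graph of $\E[A(s)]$ is strongly
connected. The individual graphs may be disconnected. \hfill$\Box$
\end{remark}

\begin{assumption}\label{a-fun}
Each $f_i$ is convex and has an $L$-Lipschitz gradient. Problem \eqref{problem} has a
solution $x^*$ with $\|x^*-x_0\|\le D$ and $\max_i\|\nabla f_i(x^*)\|\le\zeta$, where
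$x_0$ is a common initial point.
\end{assumption}

\begin{assumption}\label{a-noise}
A call of agent $i$ at $x$ uses a fresh independent sample and returns a vector $g_i(x)$
with $\E[g_i(x)]=\nabla f_i(x)$ and $\E\|g_i(x)-\nabla f_i(x)\|^2\le\nu^2$.
\end{assumption}

The noise may be heavy-tailed, concentrated in a few directions, and dependent on $x$. No
regularity is required of the sample functions. Let $F^*=F(x^*)$, and let
$G\in(0,\infty]$ be an upper bound on $\sup_{i,x}\|\nabla f_i(x)\|$; the value $G=\infty$
is allowed. The agents know $n,L,D,\nu,\zeta,G$, and $\rho_1$.

\subsection{Distributed algorithm with variable sample-sizes}

Let $\epsilon\le LD^2$ be the target suboptimality. We use the variable $(x-x_0)/D$ and
divide the costs by $\epsilon$. This replaces $L$ by $LD^2/\epsilon$ and multiplies
$\nu,\zeta,G$ by $D/\epsilon$. Hence, in the algorithm and the lemmas, we take
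\[
x_0=0,\qquad D=\epsilon=1,\qquad L\ge1 .
\]
For a sufficiently large absolute constant $C_0$, set
\begin{equation}\label{par}
\ell=\lceil C_0\ln(2dL)\rceil,\quad r=\frac1{d\ell^{14}},\quad
\theta=\frac r{\ell^2},\quad \Delta_k=\ell L(1-\theta)^k,\quad
a_k=\frac{\theta}{\Delta_{k+1}} .
\end{equation}
Let $T$ be the first index with $\Delta_T\le1$. The sample sizes are
\begin{equation}\label{batch}
N(k)=\lceil \ell^2Ta_k^2V_k/n\rceil,\qquad V_k=\nu^2+\min\{L\Delta_k,G^2\}.
\end{equation}

All communication goes through a routine $\AVG$. Let $\gamma=8^{-\ell}$. Each agent rounds
the entries of its input vector to the nearest point of $\gamma\mathbb Z$. The network
then performs
\[
M=\left\lceil \frac{C_0\big(\ell+\ln(n(1+\nu+\zeta))\big)}{1-\rho_1}\right\rceil
\]
rounds of $u_i\leftarrow\sum_ja_{ij}(s)u_j$, and each agent rounds the result to
$(\gamma/n)\mathbb Z$. The call {\it succeeds} if every agent obtains the exact average of
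the rounded inputs. Agent 1 can broadcast a sign vector by entering $n$ times that vector
while the others enter zero.

Iteration $k$ has a center $m_k$ and a metric $P_k\succ0$. For $p=1,\dots,N(k)$, agent $i$
draws $z^p\sim\mathcal N(0,I_d)$ and an independent scalar $\chi^p$ with density
$e^{1-\chi}$ on $[1,\infty)$. With $u^p=r\sqrt{\chi^p}P_k^{-1/2}z^p$, its estimates of
gradient and curvature are
\begin{align}
\tilde g_{i,k}&=\frac1{N(k)}\sum_{p=1}^{N(k)}g_i(m_k+u^p),\label{est-g}\\
\tilde K_{i,k}&=\frac{1}{N(k)}\sum_{p=1}^{N(k)}\frac{a_k}{2\ell^3\sqrt{\chi^p}}
\big(g_i(m_k+u^p)-g_i(m_k-u^p)\big)\big(P_k^{1/2}z^p\big)^\top .\label{est-K}
\end{align}
Each use of \eqref{est-g} or \eqref{est-K} in Algorithm~\ref{alg} draws new perturbations
and makes new oracle calls.

\begin{algorithm}[ht]
\caption{Distributed variable sample-size method with a learned metric}\label{alg}
{\em Initialization}: Every agent sets $x=v=0$ and $P=I_d/\ell$.

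{\em For} $k=0,\dots,T-1$, every agent performs (a) and (b).

(a) {\em Gradient step}. Set $m_k=(1-\theta)x+\theta v$ and $P_k=P$. Compute
$\tilde g_k=\AVG(\tilde g_{i,k})$, and update, in this order,
\[
v\leftarrow v-a_kP^{-1}\tilde g_k,\qquad x\leftarrow(1-\theta)x+\theta v .
\]

(b) For each $b\in\{1,2,4,\dots\}$ that divides $k+1$, in increasing order, perform a
{\em metric step} for the block $B=\{k-b+1,\dots,k\}$:
\begin{enumerate}
\item Call $B$ {\em long} if $b>\theta^{-1/2}$. For $t\in B$, set $c_t=m_t$ if $B$ is long,
and $c_t=x$ otherwise.
\item Agent 1 draws $\Omega$ uniformly from $\{\pm b^{-1/2}\}^{b\times d}$ and broadcasts
its signs, one row at a time.
\item Compute $Y\in\R^{b\times d}$ and $o\in\R^b$, one row at a time, by
\[
[\,Y,\ o\,]=\AVG\Big(\Omega P^{-1/2}\sum_{t\in B}\tilde K_{i,t}\,
[\,P^{-1/2},\ x-c_t\,]\Big).
\]
\item Let $Y'=(I_b-oo^\top/\|o\|^2)Y$, or $Y'=Y$ if $o=0$. Let $\Pi$ be the orthogonal
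projector onto the span of the right singular vectors of $Y'$ with singular value at least
$1$.
\item With $Q_B=P^{1/2}\Pi P^{1/2}$, update $v\leftarrow v-\frac12P^{-1}Q_B(v-x)$ and then
$P\leftarrow P+Q_B$.
\end{enumerate}

{\em Output}: $x$.
\end{algorithm}

The communication schedule and the sample sizes are fixed in advance, and each message is
a consensus iterate with at most $d+1$ entries. Local work consists of oracle calls and
standard matrix computations.

\begin{remark}
The ellipsoid $\{y:\|y-x\|_P\le1\}$ is meant to contain $x^*$. It must shrink in the
directions where $F$ is strongly curved, since these directions cause the smoothing bias.
The error of \eqref{est-K} can be large in operator norm, but it is small when multiplied
{\it on the right} by a fixed vector such as $x^*-m_k$. For this reason the algorithm does
not symmetrize the estimate and uses only right singular vectors. Short blocks detect
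strong curvature in a few directions, while long blocks detect weak curvature in many.
\hfill$\Box$
\end{remark}

\section{Complexity Analysis for Convex Functions}

\subsection{Preliminary lemmas}

Assumptions \ref{a-fun} and \ref{a-noise} hold throughout this subsection. Put
$\beta=e^{-\ell}$ and $\omega=1/(\ell^2T)$. By taking $C_0$ large, we may assume that
$\ell$ exceeds any given absolute constant and that $1/\beta$ exceeds any given power of
$dL\ell$. We use this without further comment. There are at most $\ell$ block lengths and
at most $2T$ blocks, and
\begin{equation}\label{basic}
T\theta\le\ell,\quad T\le d\ell^{17},\quad \sum_B|B|\le\ell T,\quad
\Delta_T\ge\tfrac12,\quad a_k\le\frac{2\theta}{\Delta_k}\le2\theta\ \ (k<T).
\end{equation}
The metric never decreases, so $P\succeq I_d/\ell$ at all times. Define
\[
F_P(x)\triangleq\E\big[F(x+r\sqrt\chi P^{-1/2}z)\big],\qquad
H_P\triangleq\nabla^2F_P,\qquad K_k\triangleq\frac{a_kr}{\ell^3}H_{P_k}(m_k).
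\]
Parts (iii) and (iv) of the next lemma adapt ideas of \cite{jst} and \cite{lg},
respectively. Part (ii) is the reason for the random scale $\chi$.

\begin{lemma}\label{l-smooth}
Let $P\succeq I_d/\ell$ and $x,x'\in\R^d$.

(i) If $P'\succeq P$, then $F\le F_{P'}\le F_P$.

(ii) $r^2\tr(P^{-1}H_P(x))\le2(F_P(x)-F^*)$.

(iii) If $\|x'-x\|_P\le r/\ell$, then $H_P(x')\preceq2H_P(x)+\beta LI_d$.

(iv) If $y=x^*-x$ satisfies $\|y\|_P\le1$, then
\[
F^*\ge F_P(x)+\nabla F_P(x)^\top y+\frac r{4\ell}\|y\|_{H_P(x)}^2
-4\ell r^2\tr(P^{-1}H_P(x))-4\beta L .
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{p-smooth}.\end{IEEEproof}

We first study the {\it ideal run}, in which every call of $\AVG$ returns the exact
average of the rounded inputs. All agents then hold the same {\it state} $(x,v,P)$ between
steps. A state at which exactly $k$ gradient steps have been completed is called
{\it regular} if
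\begin{equation}\label{regular}
F_P(x)-F^*\le\Delta_k,\quad \|x-x^*\|_P\le1,\quad \|v-x^*\|_P\le1,\quad
\sum_{t<k}\|m_t-x^*\|_{K_t}^2\le\ell^{-2}.
\end{equation}
The potential of a state is
\[
\Phi\triangleq\frac{F_P(x)-F^*}{\Delta_k}+\frac12\|v-x^*\|_P^2
+\frac{\ell^2}4\sum_{t<k}\|m_t-x^*\|_{K_t}^2 .
\]
The {\it stopped run} is the ideal run halted on reaching its first irregular state. The
next four lemmas concern the steps of the stopped run, and sums over $k$ or $B$ range over
these steps. Each of them starts from a regular state that is preceded only by regular
states. We write $\Ec$ for expectation conditional on everything before the current step,
and $x,v,P$ for the values at its start.

\begin{lemma}\label{l-step}
In gradient step $k$,
\begin{equation}\label{small}
F_{P_k}(m_k)-F^*\le2\Delta_k,\qquad \tr(P_k^{-1}K_k)\le\ell^{-4}.
\end{equation}
Let $w_k\triangleq a_k(\tilde g_k-\nabla F_{P_k}(m_k))$. If $\|w_k\|_{P_k^{-1}}\le1$, then
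the step increases $\Phi$ by at most
\[
4\ell^4r\tr(P_k^{-1}K_k)-w_k^\top(v-x^*)+\|w_k\|_{P_k^{-1}}^2+4\beta L .
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{p-step}.\end{IEEEproof}

\begin{lemma}\label{l-var}
(i) In gradient step $k$, we have $w_k=w_k'+w_k''$, where $\Ec[w_k']=0$,
$\Ec\|w_k'\|^2_{P_k^{-1}}\le4/(\ell T)$, and $\|w_k''\|_{P_k^{-1}}\le\beta$.

(ii) In the metric step for $B$, the matrices
$W_t\triangleq\frac1n\sum_i\tilde K_{i,t}-K_t$, $t\in B$, are conditionally independent
and centered. For each vector $y$ determined before the step,
$\Ec\|W_ty\|_{P^{-1}}^2\le\omega\|y\|_{P_t}^2$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{p-var}.\end{IEEEproof}

The following two lemmas are the core of the analysis. The first shows that the noisy
metric steps do not lose $x^*$. The second shows that they absorb enough curvature to keep
the accumulated smoothing bias small.

\begin{lemma}\label{l-safe}
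The metric step for $B$ increases $\Phi$ by at most $\frac12\|x-x^*\|_{Q_B}^2$. Moreover,
\[
\E\sum_B\|x-x^*\|_{Q_B}^2\le23/\ell .
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{p-safe}.\end{IEEEproof}

\begin{lemma}\label{l-trace}
$\E\sum_k\tr(P_k^{-1}K_k)=\bO\big(\ell^2(d+r^{-1/2})\big)$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{p-trace}.\end{IEEEproof}

\subsection{Communication and oracle complexity}

We now return to the original units.

\begin{theorem}\label{thm1}
Suppose Assumptions \ref{a-graph}--\ref{a-noise} hold. Let $0<\epsilon\le LD^2$ and
$\ell=\lceil C_0\ln(2dLD^2/\epsilon)\rceil$. With probability at least $3/4$, all agents in
Algorithm~\ref{alg} output the same point $x$, and $F(x)-F^*\le\epsilon$. The algorithm
uses
\begin{equation}\label{rounds}
\bO\left(\frac{d\,\ell^{18}}{1-\rho_1}
\Big(\ell+\ln\Big(n+\frac{n(\nu+\zeta)D}{\epsilon}\Big)\Big)\right)
\end{equation}
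communication rounds, with at most $d+1$ numbers per message. Each agent draws
\begin{equation}\label{samples}
\bO\left(\ell^4\,\frac{D^2\big(\nu^2+\min\{L\epsilon,G^2\}\big)}{n\epsilon^2}
+d\,\ell^{18}\right)
\end{equation}
samples, in at most $3d\ell^{17}$ batches. The query points of a batch are chosen before
any of its answers is seen.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{p-thm1}.\end{IEEEproof}

When $G$ is finite, the bounds depend on $L$ only through logarithms, so smoothness can be
dropped.

\begin{corollary}\label{cor1}
Suppose Assumption \ref{a-graph} holds, each $f_i:\R^d\to\R$ is convex, and $F$ has a
minimizer within distance $D$ of $x_0$. Suppose that calls use independent samples and
satisfy $\E[g_i(x)]\in\partial f_i(x)$ and $\E\|g_i(x)\|^2\le G^2$. Then, for
$0<\epsilon\le GD$, the agents can find a common $x$ with $F(x)-F^*\le\epsilon$ with
probability at least $3/4$. They use $\tO(d/(1-\rho_1))$ rounds with $d+1$ numbers per
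message, and each draws $\tO(G^2D^2/(n\epsilon^2)+d)$ samples in $\tO(d)$ batches.
\end{corollary}
\begin{IEEEproof}See Appendix \ref{p-cor1}.\end{IEEEproof}

\begin{remark}
For small $\epsilon/(GD)$, every method needs on the order of $G^2D^2/\epsilon^2$ samples,
even when $d=1$ and communication is free \cite{ny,agarwal}. The total in
Corollary~\ref{cor1} is therefore optimal up to logarithms whenever
$G^2D^2/\epsilon^2\ge nd$. The number of batches is, up to logarithms, the number of
iterations of a cutting-plane method with exact subgradients. \hfill$\Box$
\end{remark}

\section{Complexity Analysis for Strongly Convex Functions}

As in \cite{lei}, strong convexity is imposed only on the global cost, and accuracy is
measured by the distance to the minimizer. Unlike the strongly convex analysis there, ours
also needs each local cost to be convex.

\begin{assumption}\label{a-strong}
The function $F$ is $\eta$-strongly convex for a known $\eta>0$. We write $\kappa=L/\eta$.
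\end{assumption}

Fix $\epsilon\in(0,D)$ and $\delta\in(0,1)$. Let $J=\lceil\log_2(D/\epsilon)\rceil$, and
for $j=1,\dots,J$ let
\[
D_j=2^{1-j}D,\qquad \delta_j=\frac{\delta}{4(J-j+1)^2}.
\]
The {\it restarted method} begins at $x^{(1)}=x_0$. In stage $j$, the network runs
Algorithm~\ref{alg} independently $\lceil8\ln(1/\delta_j)\rceil$ times from $x^{(j)}$, with
radius $D_j$ and target $\eta D_j^2/200$. Among its own outputs, agent 1 selects a point
$\hat x$ that lies within $D_j/5$ of more than half of them. If there is none, it takes
$\hat x=x^{(j)}$. This is the classical selection rule of \cite{ny}. The agents then set
$x^{(j+1)}=x^{(j)}+D_j\AVG(u_i)$, where $u_1=n(\hat x-x^{(j)})/D_j$ and the other inputs are
zero. This last call uses $M+\lceil\ln(1/\delta_j)/(1-\rho_1)\rceil$ rounds.

\begin{theorem}\label{thm2}
Suppose Assumptions \ref{a-graph}--\ref{a-strong} hold, and let
$\ell=\lceil C_0\ln(400d\kappa)\rceil$. With probability at least $1-\delta$, all agents end
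the restarted method at the same point $x$, and $\|x-x^*\|\le\epsilon$. The method uses
\[
\bO\left(\frac{d\,\ell^{18}}{1-\rho_1}
\Big(\ell+\ln\Big(n+\frac{n(\nu+\zeta)}{\eta\epsilon}\Big)\Big)
J\ln\frac{2J}{\delta}\right)
\]
communication rounds with at most $d+1$ numbers per message. Each agent draws
\[
\bO\left(\frac{\ell^4\nu^2}{n\eta^2\epsilon^2}\ln\frac2\delta
+\Big(\frac{\ell^4\kappa}n+d\,\ell^{18}\Big)J\ln\frac{2J}\delta\right)
\]
samples. If $\delta=\epsilon/D$ and each agent $i$ projects its final point onto the ball of
radius $D$ around $x_0$, then the resulting points satisfy $\E\|x_i-x^*\|\le3\epsilon$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{p-thm2}.\end{IEEEproof}

\begin{remark}
For small $\epsilon/D$, already a scalar quadratic with Gaussian noise requires on the order
of $\nu^2/(\eta\epsilon)^2$ samples, since minimizing it amounts to estimating a mean. The
total in Theorem~\ref{thm2} is thus optimal up to logarithms once
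$\nu^2/(\eta\epsilon)^2\ge\kappa+nd$. The condition number, the noise level, and the
heterogeneity $\zeta$ enter the communication cost only through logarithms. When
$\kappa\le d^2$, accelerated mini-batch methods remain preferable. \hfill$\Box$
\end{remark}

\section{Conclusions}

For convex local costs and bounded-variance gradients, a variable sample-size method over
an i.i.d.\ doubly stochastic network can combine the iteration count of noiseless
cutting-plane methods with the sample complexity of centralized SGD. This holds up to
logarithmic factors and $\tO(d)$ additional samples per agent. The powers of the logarithms
are large and have not been optimized, so the result is a complexity bound and we report no
experiments. It remains open whether the additive term $\kappa$ can be replaced by a
polynomial in $d$ at the same communication cost, and whether any protocol with messages of
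$\tO(d)$ bits can use substantially fewer than $d$ rounds on ill-conditioned problems.

\appendices
\numberwithin{equation}{section}

\section{Proofs of Section III}

\subsection{Proof of Lemma \ref{l-smooth}}\label{p-smooth}

Write $S=rP^{-1/2}$ and $u=\sqrt\chi Sz$, so that $\tr S^2\le r^2d\ell\le1/\ell$. Since
$\nabla F$ is Lipschitz, $\nabla^2F$ exists almost everywhere, lies between $0$ and $LI_d$,
and may be used in Gaussian integration by parts. In particular,
$H_P(x)=\E[\nabla^2F(x+u)]$.

(i) Given $\chi$, the perturbation for $P$ has the law of the perturbation for $P'$ plus an
independent centered Gaussian vector. Jensen's inequality gives both claims.

(ii) Let $\phi(s)=\E[F(x+\sqrt sSz)]$. Gaussian integration by parts gives
$\phi'(s)=\frac12\E[\tr(S^2\nabla^2F(x+\sqrt sSz))]$. Hence
\[
\tfrac12\tr(S^2H_P(x))=\int_1^\infty\phi'(s)e^{1-s}ds=F_P(x)-\phi(1)\le F_P(x)-F^* .
\]

(iii) Let $e=S^{-1}(x'-x)$, so that $\|e\|\le1/\ell$. A Gaussian change of measure gives
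\[
H_P(x')=\E[\Lambda\nabla^2F(x+u)],\qquad
\Lambda=\exp\Big(\frac{z^\top e}{\sqrt\chi}-\frac{\|e\|^2}{2\chi}\Big).
\]
The event $\{\Lambda\le2\}$ contributes at most $2H_P(x)$. Its complement contributes at
most $\beta LI_d$, because
\[
\E[\Lambda;\Lambda>2]\le4^{-\ell}\E[\Lambda^{2\ell+1}]
\le4^{-\ell}\exp\big(\ell(2\ell+1)\|e\|^2\big)\le4^{-\ell}\exp(3)\le\beta .
\]

(iv) Let $\lambda=r/\ell$, $x'=x+\lambda y$, and $H=H_P(x)$. By convexity,
$F^*\ge F(x'+u)+\nabla F(x'+u)^\top(x^*-x'-u)$. Taking expectations and integrating by
parts, we get
\begin{equation}\label{minor}
F^*\ge F_P(x')+(1-\lambda)\nabla F_P(x')^\top y-\E[\chi\tr(S^2\nabla^2F(x'+u))].
\end{equation}
We have $\E[\chi;\chi>2\ell]=(2\ell+1)\exp(1-2\ell)\le\beta$. By (iii), the last
expectation in \eqref{minor} is therefore at most
\[
2\ell\tr(S^2H_P(x'))+\beta L\tr S^2\le4\ell\tr(S^2H)+3\beta L .
\]
Convexity gives $F_P(x')\ge F_P(x)+\lambda\nabla F_P(x)^\top y$. Part (iii), with the two
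points exchanged, gives $H_P(x+sy)\succeq\frac12(H-\beta LI_d)$ for $0\le s\le\lambda$. Thus
\[
\nabla F_P(x')^\top y\ge\nabla F_P(x)^\top y
+\tfrac\lambda2\big(\|y\|_H^2-\beta L\|y\|^2\big).
\]
Substitute these bounds into \eqref{minor}, and use $1-\lambda\ge1/2$ and
$\lambda\|y\|^2\le\lambda\ell\le1$. \hfill$\Box$

\subsection{Proof of Lemma \ref{l-step}}\label{p-step}

We drop the index $k$ from $a,m,K,w$ and put $g=\nabla F_P(m)$. Let
$\mathcal B=\{x':\|x'-x\|_P\le r/\ell\}$. By \eqref{regular} and Lemma
\ref{l-smooth}(ii)--(iii),
\begin{equation}\label{hess}
H_P(x')\preceq\frac{4\Delta_k}{r^2}P+\beta LI_d\preceq\frac{5\Delta_k}{r^2}P,
\qquad x'\in\mathcal B .
\end{equation}
Move from $x$ to the boundary of $\mathcal B$ in the direction $-P^{-1}\nabla F_P(x)$. Since
$F_P\ge F^*$, we obtain
\[
\frac r\ell\|\nabla F_P(x)\|_{P^{-1}}\le\Delta_k+\frac{5\Delta_k}{2\ell^2}\le2\Delta_k .
\]
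Together with \eqref{hess}, this gives $\|\nabla F_P\|_{P^{-1}}\le3\ell\Delta_k/r$ on
$\mathcal B$. As $\|m-x\|_P\le2\theta$, we have $m\in\mathcal B$ and
\[
F_P(m)-F^*\le(1+6/\ell)\Delta_k\le2\Delta_k,\qquad a\|g\|_{P^{-1}}\le6/\ell\le1 .
\]
Lemma \ref{l-smooth}(ii) now yields
$\tr(P^{-1}K)\le4a\Delta_k/(r\ell^3)\le8\ell^{-5}$, which proves \eqref{small}.

Suppose $\|w\|_{P^{-1}}\le1$, and put $s=-P^{-1}(ag+w)$. The new iterates are $v^+=v+s$ and
$x^+=m+\theta s$. Since $\|s\|_P\le2$, we have $x^+\in\mathcal B$. Four relations follow:
\begin{align*}
\frac{F_P(x^+)-F_P(m)}{\Delta_{k+1}}&\le ag^\top s+\tfrac14\|s\|_P^2,\\
\frac{F_P(m)-F_P(x)}{\Delta_k}&\le\frac{g^\top(m-x)}{\Delta_k}=ag^\top(v-m),\\
a(F_P(m)-F^*)+\tfrac{\ell^2}4\|m-x^*\|_K^2
&\le ag^\top(m-x^*)+4\ell^4r\tr(P^{-1}K)+4\beta L,\\
\tfrac12\|v^+-x^*\|_P^2-\tfrac12\|v-x^*\|_P^2
&=-(ag+w)^\top(v-x^*)+\tfrac12\|s\|_P^2 .
\end{align*}
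The first uses \eqref{hess} and $\theta/r=\ell^{-2}$. The second is convexity. The third is
Lemma \ref{l-smooth}(iv), which applies because $\|m-x^*\|_P\le1$.

Since $1/\Delta_{k+1}=1/\Delta_k+a$, the four left sides add up to the change of $\Phi$.
Since $ag^\top s=-\|s\|_P^2-w^\top s$, the terms involving $s$ add up to
$-\frac14\|s\|_P^2-w^\top s\le\|w\|_{P^{-1}}^2$. The remaining terms involving $g$ cancel.
\hfill$\Box$

\subsection{Proof of Lemma \ref{l-var}}\label{p-var}

A convex $L$-smooth function satisfies
\[
\|\nabla f_i(x)-\nabla f_i(x^*)\|^2
\le2L\big(f_i(x)-f_i(x^*)-\nabla f_i(x^*)^\top(x-x^*)\big).
\]
Averaging over $i$ and using $\nabla F(x^*)=0$, we get, for every $x$,
\begin{equation}\label{moment}
\frac1n\sum_i\E\|g_i(x)-\nabla f_i(x^*)\|^2\le\psi(x)
\triangleq\nu^2+\min\{2L(F(x)-F^*),4G^2\}.
\end{equation}

(i) Let $w_k'=a_k(\frac1n\sum_i\tilde g_{i,k}-\nabla F_{P_k}(m_k))$, which is centered. By
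\eqref{small}, the mean of $\psi(m_k+u)$ is at most $4V_k$. Independence,
$P_k^{-1}\preceq\ell I_d$, and \eqref{batch} give
\[
\Ec\|w_k'\|_{P_k^{-1}}^2\le\frac{4\ell a_k^2V_k}{nN(k)}\le\frac4{\ell T}.
\]
The remainder $w_k''$ comes from rounding, so
$\|w_k''\|_{P_k^{-1}}\le\gamma\sqrt{\ell d}\le\beta$.

(ii) Let $u=r\sqrt\chi P_t^{-1/2}z$ and $H=H_{P_t}(m_t)$. Gaussian integration by parts
gives
\[
\Ec\big[\nabla F(m_t\pm u)(P_t^{1/2}z)^\top/\sqrt\chi\big]=\pm rH ,
\]
so $W_t$ is centered. Independence holds because all samples are fresh.

Put $e=P_t^{1/2}y$. Integrating by parts twice, and using Lemma \ref{l-smooth}(ii) and
\eqref{small}, we obtain
\[
\Ec\Big[(F(m_t+u)-F^*)\frac{(z^\top e)^2}\chi\Big]
=\|e\|^2\,\Ec\Big[\frac{F(m_t+u)-F^*}\chi\Big]+r^2\|y\|_H^2\le6\Delta_t\|e\|^2 .
\]
Let $X_i$ be one summand of \eqref{est-K}, multiplied by $y$. Subtract $\nabla f_i(x^*)$
from both gradients in $X_i$. The symmetry of $z$ and \eqref{moment} then give
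\begin{equation}\label{single}
\frac1n\sum_i\Ec\|X_i\|^2
\le\frac{a_t^2}{\ell^6}\Ec\Big[\psi(m_t+u)\frac{(z^\top e)^2}\chi\Big]
\le\frac{12a_t^2V_t}{\ell^6}\|y\|_{P_t}^2 .
\end{equation}
Consequently,
$\Ec\|W_ty\|_{P^{-1}}^2\le12a_t^2V_t\|y\|_{P_t}^2/(\ell^5nN(t))\le\omega\|y\|_{P_t}^2$.
\hfill$\Box$

\subsection{Proof of Lemma \ref{l-safe}}\label{p-safe}

The new point $v^+$ minimizes the quadratic $y\mapsto\|y-v\|_P^2+\|y-x\|_{Q_B}^2$, whose
minimum is nonnegative. Evaluating it at $x^*$ gives
\[
\|v^+-x^*\|_{P+Q_B}^2\le\|v-x^*\|_P^2+\|x-x^*\|_{Q_B}^2 .
\]
By Lemma \ref{l-smooth}(i), $F_P(x)$ does not increase. This proves the first claim.

{\em We first bound the distance from $x^*$ to the points $c_t$.} Let
$\Gamma_B=\sum_{t\in B}\|x^*-c_t\|_{K_t}^2$. By regularity, each earlier gradient step $j$
moves $x$ by at most $2\theta$ in the norm $\|\cdot\|_{P_j}$. In the same norm, $m_j$ is
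within $2\theta$ of the value of $x$ before that step. Since the metric is nondecreasing,
$\|x-m_t\|_{P_t}\le4b\theta$ for $t\in B$. If $B$ is not long, \eqref{small} therefore gives
$\|x-m_t\|_{K_t}^2\le16b^2\theta^2\ell^{-4}\le16\theta\ell^{-4}$. So every block satisfies
\[
\Gamma_B\le\sum_{t\in B}\big(2\|x^*-m_t\|_{K_t}^2+32\theta\ell^{-4}\big).
\]
Each $t$ lies in at most $\ell$ blocks. Applying \eqref{regular} at the start of the last
metric step, we find that, on every sample path,
\begin{equation}\label{gamma}
\sum_B\Gamma_B\le\ell\big(2\ell^{-2}+32\ell^{-3}\big)\le3/\ell .
\end{equation}

{\em Next we analyze one metric step.} Put
\[
\bar K_t=P^{-1/2}K_tP^{-1/2},\quad \bar K=\sum_{t\in B}\bar K_t,\quad
y=P^{1/2}(x^*-x),\quad y_t=P^{1/2}(x^*-c_t),
\]
and define
\[
\varphi=(I_d+\bar K)^{-1}\sum_{t\in B}\bar K_ty_t .
\]
This vector is determined before the step and satisfies
\begin{equation}\label{fixed}
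\sum_{t\in B}\bar K_t(y_t-\varphi)=\varphi .
\end{equation}
Take the inner product of \eqref{fixed} with $\varphi$. Since
$\varphi^\top\bar K_t(y_t-\varphi)\le\frac14\|y_t\|_{\bar K_t}^2$, we get
$\|\varphi\|^2\le\Gamma_B/4\le1$.

In the ideal run,
\begin{equation}\label{sketch}
[\,Y,\ o\,]=\Omega P^{-1/2}\sum_{t\in B}(K_t+W_t)[\,P^{-1/2},\ x-c_t\,]+\mathcal E,
\end{equation}
where the rounding error satisfies $\|\mathcal E\|_F\le\gamma\sqrt{b(d+1)}\le\beta$. By
\eqref{fixed} and \eqref{sketch},
\[
Y(y-\varphi)+o
=\Omega\Big(\varphi+P^{-1/2}\sum_{t\in B}W_t\big(x^*-c_t-P^{-1/2}\varphi\big)\Big)
+\mathcal E\begin{pmatrix}y-\varphi\\1\end{pmatrix}.
\]
Regularity and $P_t\preceq P$ give $\|x^*-c_t-P^{-1/2}\varphi\|_{P_t}\le2$, and the last
term has norm at most $3\beta$. The matrix $\Omega$ is independent of the $W_t$ and
satisfies $\E[\Omega^\top\Omega]=I_d$. Lemma \ref{l-var}(ii) thus yields
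\[
\Ec\|Y(y-\varphi)+o\|^2\le2(\|\varphi\|^2+4b\omega)+18\beta^2 .
\]
We have $\Pi\preceq Y'^\top Y'$, and the projection that turns $Y$ into $Y'$ annihilates
$o$. Hence
\[
\|x-x^*\|_{Q_B}=\|\Pi y\|\le\|\varphi\|+\|Y'(y-\varphi)\|
\le\|\varphi\|+\|Y(y-\varphi)+o\| .
\]
It follows that
\[
\Ec\|x-x^*\|_{Q_B}^2\le6\|\varphi\|^2+16b\omega+36\beta^2\le2\Gamma_B+17b\omega .
\]
Sum over the blocks, and use \eqref{gamma} and $\sum_B|B|\omega\le1/\ell$. \hfill$\Box$

\subsection{Proof of Lemma \ref{l-trace}}\label{p-trace}

We use two standard facts \cite{bhatia}. The first is Mirsky's inequality
$\sum_j(\sigma_j(X)-\sigma_j(X'))^2\le\|X-X'\|_F^2$. The second is that
$X\mapsto\sum_j\phi(\lambda_j(X))$ is concave on symmetric matrices whenever $\phi$ is
concave.

Let $K_B=\sum_{t\in B}K_t$, and let $P_B$ be the metric at the start of the step for $B$.
Define
\[
p_B=\#\{j:\lambda_j(P_B^{-1}K_B)>4\},\qquad q_B=\operatorname{rank}Q_B,\qquad
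q=\sum_Bq_B .
\]

{\em Step 1: The total rank is small.} In a metric step, $\Pi\preceq Y^\top Y$, so
$\tr Q_B\le\|YP^{1/2}\|_F^2$. By \eqref{basic}, $K_B\preceq LI_d$. Apply \eqref{sketch}, and
use Lemma \ref{l-var}(ii) for the coordinate vectors. This gives
\[
\Ec[\tr Q_B]\le2\big(\ell dL^2+b\omega\tr P\big)+2\beta^2\tr P
\le2\ell dL^2+4b\omega\tr P .
\]
Since $\prod_B(1+4|B|\omega)\le2$, the final metric $P_{\rm end}$ of the stopped run
satisfies
\[
\E[\tr P_{\rm end}]\le2\big(d/\ell+4T\ell dL^2\big)\le\exp(\ell)\,d/\ell .
\]
A metric step multiplies $\det P$ by $2^{q_B}$. Therefore
$2^q\ell^{-d}=\det P_{\rm end}\le(\tr P_{\rm end}/d)^d$, and Jensen's inequality gives
\begin{equation}\label{rank}
\E[q]\le d\log_2\big(\ell\,\E[\tr P_{\rm end}]/d\big)\le2\ell d .
\end{equation}

{\em Step 2: Large eigenvalues produce updates.} Fix a metric step, and let
$\bar K=P^{-1/2}K_BP^{-1/2}$. By \eqref{small}, $\tr\bar K\le b\ell^{-4}$, so $p_B\le b/8$.
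Let the columns of $U\in\R^{d\times p_B}$ be orthonormal eigenvectors of $\bar K$ with
eigenvalues above $4$. Set
\[
Z=\|U^\top\Omega^\top\Omega U-I_{p_B}\|_F^2 .
\]
A uniform sign vector $s$ satisfies $\E\|U^\top s\|^4\le p_B^2+2p_B$. Since the rows of
$\Omega$ are independent, $\Ec[Z]\le(p_B^2+p_B)/b\le p_B/4$.

At most $2Z$ singular values of $\Omega U$ are below $1/2$. Also,
$\sigma_j(\Omega\bar K)\ge\sigma_j(\Omega\bar KU)\ge4\sigma_j(\Omega U)$. Hence
$\Omega\bar K$ has at least $p_B-2Z$ singular values that are at least $2$. By Mirsky's
inequality, $Y$ has at least $p_B-2Z-\|Y-\Omega\bar K\|_F^2$ singular values that are at
least $1$. The matrix $Y'$ differs from $Y$ by rank at most one, and it equals $Y$ unless
$B$ is long. Thus
\[
p_B\le q_B+2Z+\|Y-\Omega\bar K\|_F^2+\mathbf 1\{B\text{ is long}\}.
\]
Lemma \ref{l-var}(ii), applied to the columns of $P^{-1/2}$, gives
$\Ec\|Y-\Omega\bar K\|_F^2\le2b\omega d+2\beta^2\le4b\omega d$. Since $p_B$ is determined
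before the step, we conclude that
\[
\tfrac12p_B\le\Ec[q_B]+4b\omega d+\mathbf 1\{B\text{ is long}\}.
\]
There are at most $2T\sqrt\theta\le2\ell^2r^{-1/2}$ long blocks. Using \eqref{rank}, we get
\begin{equation}\label{count}
\E\sum_Bp_B\le4\ell d+8d/\ell+4\ell^2r^{-1/2}.
\end{equation}

{\em Step 3: Merging the blocks.} For $K\succeq0$ and $P\succ0$, define
\[
\Psi(K,P)=\sum_{j=1}^d\min\{\lambda_j(P^{-1}K),4\}\le4d .
\]
Suppose that $P'\succeq P$ and that $P'-P$ has rank at most $\tau$. The two quadratic forms
agree on a subspace of codimension at most $\tau$. The Courant--Fischer formula then gives
$\lambda_{j+\tau}(P^{-1}K)\le\lambda_j(P'^{-1}K)$, and so
\begin{equation}\label{change}
\Psi(K,P)\le\Psi(K,P')+4\tau .
\end{equation}
Let $B$ have first half $B_1$ and second half $B_2$. Concavity of $\Psi(\cdot,P_B)$ gives
\[
\Psi(K_{B_1},P_B)+\Psi(K_{B_2},P_B)\le2\Psi(K_B/2,P_B)
=\sum_j\min\{\lambda_j(P_B^{-1}K_B),8\}\le\Psi(K_B,P_B)+4p_B .
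\]
Let $\tau_B$ be the sum of the ranks added from the start of the step for $B_1$ to the start
of the step for $B$. Applying \eqref{change} twice, we obtain
\begin{equation}\label{merge}
\Psi(K_{B_1},P_{B_1})+\Psi(K_{B_2},P_{B_2})\le\Psi(K_B,P_B)+4p_B+8\tau_B .
\end{equation}
For blocks of equal length, the periods that define $\tau_B$ are disjoint. Hence
$\sum_B\tau_B\le\ell q$.

The blocks processed in the stopped run form a binary forest with at most two roots of each
length. Its leaves are the singletons $\{k\}$. For these, $P_{\{k\}}=P_k$, and
$\Psi(K_k,P_k)=\tr(P_k^{-1}K_k)$ by \eqref{small}. Only the last gradient step can have an
unprocessed singleton, and its trace is at most $1$. Summing \eqref{merge} over the forest
therefore gives
\[
\sum_k\tr(P_k^{-1}K_k)\le1+8\ell d+4\sum_Bp_B+8\ell q .
\]
The lemma follows from \eqref{rank} and \eqref{count}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm1}}\label{p-thm1}

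We work in the scaled units.

{\em We first treat the ideal run.} By smoothness, the initial state satisfies
$F_P(0)-F^*\le\frac L2(1+2r^2d\ell)\le L$. It is therefore regular and has $\Phi\le2/\ell$.
Let $v_k$ be the value of $v$ at the start of gradient step $k$. With all sums taken over
the stopped run, define
\[
\Xi=\max_j\Big|\sum_{k\le j}w_k^\top(v_k-x^*)\Big|+\sum_k\|w_k\|_{P_k^{-1}}^2
+\sum_B\|x-x^*\|_{Q_B}^2+4\ell^4r\sum_k\tr(P_k^{-1}K_k).
\]
By Lemma \ref{l-var}(i) and Doob's $L^2$ inequality, the first term has mean at most
$4/\sqrt\ell+T\beta$. The second and third have mean $\bO(1/\ell)$ by Lemmas \ref{l-var}(i)
and \ref{l-safe}. By Lemma \ref{l-trace} and \eqref{par}, the fourth has mean
$\bO(\ell^6(rd+\sqrt r))=\bO(1/\ell)$. For large $C_0$, Markov's inequality gives
$\Xi\le1/10$ with probability at least $7/8$.

On this event, every gradient step has $\|w_k\|_{P_k^{-1}}\le1$. Lemmas \ref{l-step} and
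\ref{l-safe} then show that every state of the stopped run, including the last, satisfies
\[
\Phi\le2/\ell+\Xi+4T\beta L\le1/5 .
\]
The three terms of $\Phi$ are nonnegative. Hence the first and last conditions of
\eqref{regular} hold, and $\|v-x^*\|_P^2\le2/5$. A gradient step replaces $x$ by a convex
combination of $x$ and the new $v$. A metric step increases $\|x-x^*\|_P^2$ by
$\|x-x^*\|_{Q_B}^2$. By induction, $\|x-x^*\|_P^2\le2/5+\Xi\le1$ in every state.

Thus all states are regular, and the run is never stopped. Its output satisfies
$F(x)-F^*\le F_P(x)-F^*\le\Delta_T\le1$.

{\em Next we implement the averages.} Couple the real and ideal runs through the same
samples, perturbations, and signs. They coincide until a call of $\AVG$ fails, and the ideal
run is independent of the matrices $A(s)$.

Let $u_1,\dots,u_n$ be the rounded inputs of a call in the stopped run, taken to be zero if
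the call is not reached. We claim that
\begin{equation}\label{inputs}
\E\sum_i\|u_i\|^2\le n^2\exp(\ell)(1+\nu+\zeta)^2 .
\end{equation}
This is clear for sign vectors. Before rounding, the gradient inputs have total second
moment at most $2n\zeta^2+8nV_0$, by \eqref{moment} and \eqref{small}. Each column of
$[\,P^{-1/2},\ x-c_t\,]$ has $P_t$-norm at most $2$. So, by \eqref{single}, the curvature
inputs have total second moment at most $48n\ell T^2(d+1)V_0$ before rounding. Since
$V_0\le\nu^2+\ell L^2$, this proves \eqref{inputs}.

By Assumption \ref{a-graph}, each round preserves the average and reduces the expected
squared disagreement by a factor $\rho_1^2$. The entries of the average lie in
$(\gamma/n)\mathbb Z$, so the call succeeds if the final disagreement has norm below
$\gamma/(2n)$. By Markov's inequality, it fails with probability at most
\[
4n^4\gamma^{-2}\rho_1^{2M}\exp(\ell)(1+\nu+\zeta)^2\le\frac1{24\ell T}.
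\]
There are $T+2\sum_B|B|\le3\ell T$ calls in the schedule. Hence all calls of the stopped run
succeed with probability at least $7/8$, and the real run is correct with probability at
least $3/4$.

{\em Finally we count the resources.} There are at most $3\ell TM$ rounds, and at most $3T$
steps with one batch each. Geometric summation and $\Delta_T\ge1/2$ give
$\sum_ka_k^2V_k=\bO(\theta(\nu^2+\min\{L,G^2\}))$. By \eqref{basic}, each agent draws at
most
\[
(1+2\ell)\sum_{k<T}N(k)=\bO\big(\ell T+\ell^4(\nu^2+\min\{L,G^2\})/n\big)
\]
samples. Undoing the scaling gives \eqref{rounds} and \eqref{samples}. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor1}}\label{p-cor1}

It suffices to reach suboptimality $3\epsilon$. Each $f_i$ is $G$-Lipschitz, so
$f_i+(\epsilon/D)\|\cdot-x_0\|$ is $2G$-Lipschitz. Let $\bar f_i$ be its convolution with
$\mathcal N(0,\mu^2I_d)$, where $\mu=\epsilon/(2G\sqrt d)$. Then $\bar f_i$ is convex,
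$2G$-Lipschitz, and $(2G/\mu)$-smooth. One call at a perturbed point, plus the gradient of
the added term there, is an unbiased estimate of $\nabla\bar f_i$ with second moment at most
$4G^2$.

The average $\bar F$ of the $\bar f_i$ satisfies
\[
0\le\bar F(x)-F(x)-(\epsilon/D)\|x-x_0\|\le\epsilon .
\]
Hence $\bar F$ attains its minimum, this minimum is at most $F^*+2\epsilon$, and each
minimizer is within distance $2D$ of $x_0$. Apply Theorem~\ref{thm1} to the $\bar f_i$ with
radius $2D$, smoothness $2G/\mu$, and all three bounds $\nu,\zeta,G$ replaced by $2G$. On
success, $F(x)\le\bar F(x)\le F^*+3\epsilon$. \hfill$\Box$

\section{Proofs of Section IV}

\subsection{Proof of Theorem \ref{thm2}}\label{p-thm2}

Suppose that the agents share $x^{(j)}$ and that $\|x^{(j)}-x^*\|\le D_j$. By
Theorem~\ref{thm1} and strong convexity, each run of stage $j$ returns a point within
$D_j/10$ of $x^*$ with probability at least $3/4$. The schedule is deterministic, so a
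failed run does not affect the others. By Hoeffding's inequality, more than half of the runs
succeed, except with probability $\delta_j$.

In that case, every successful output qualifies in the selection rule. Moreover, every
qualifying point is within $D_j/5$ of a successful output. Thus
$\|\hat x-x^*\|\le3D_j/10$. The input $u_1$ of the last call then has norm at most $2n$, so
\eqref{inputs} holds. With its additional rounds, this call fails with probability at most
$\delta_j$. If it succeeds, the agents share $x^{(j+1)}$, and
\[
\|x^{(j+1)}-x^*\|\le3D_j/10+\gamma\sqrt d\,D_j\le D_j/2 .
\]
Since $\sum_j2\delta_j\le\delta$ and $D_J/2\le\epsilon$, the first claim follows by
induction.

In every stage, the scaled smoothness constant is $200\kappa$. The scaled noise and
heterogeneity bounds are $200\nu/(\eta D_j)$ and $200\zeta/(\eta D_j)$, and
$D_j\ge2^{J-j}\epsilon$. There are $\bO(J\ln(2J/\delta))$ runs in total. With
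\eqref{rounds} and \eqref{samples}, this gives the number of rounds and the second term of
the sample bound. The first term follows from
\[
\sum_{j=1}^J\frac{\ln(1/\delta_j)}{D_j^2}
\le\frac1{\epsilon^2}\sum_{s\ge0}4^{-s}\ln\frac{4(s+1)^2}\delta
=\bO\Big(\frac{\ln(2/\delta)}{\epsilon^2}\Big).
\]
Finally, projection onto the initial ball does not increase the distance to $x^*$, and it
bounds that distance by $2D$. Hence $\E\|x_i-x^*\|\le\epsilon+2D\delta=3\epsilon$ when
$\delta=\epsilon/D$. \hfill$\Box$

\end{document}
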